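# Predicate abstraction and pebble locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every sentence of the quantifier-free temporal logic $LTL_{\lambda=}$ is pebble local: it depends only on the elements visited by its flexible constants (pebbles). We ask whether $LTL_{\lambda=}$ expresses all pebble local sentences of first-order temporal logic with the same temporal operators. Over models with rigid predicates it does, by an effective translation. With flexible predicates the answer depends on how the pebbles move. We determine exactly the classes of motions on which it is positive, and those on which $LTL_{\lambda=}$ even expresses all pebble local sentences with quantifiers over time. Finally, the equivalence over rigid models fails when Until and Since are added to both logics. A locking policy for one pebble, written with one quantifier, cannot be expressed by abstraction with any number of variables and any rigid predicates.

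## 1 Introduction

In this paper we compare predicate abstraction with quantification in linear temporal logic. Following Fitting [6], Lisitsa and Potapov [10] studied the logic $LTL_{\lambda=}$, which has no quantifiers but can bind a variable to the current designation of a flexible constant. They viewed the constants as pebbles moving over a domain, and observed that a sentence cannot depend on elements which no pebble visits. They used this *pebble locality* to separate $LTL_{\lambda=}$ from first-order temporal logic $FOLTL$.

Is pebble locality all that separates the two logics? Consider $\forall x\Diamond P(x)$ and $\Diamond\forall xP(x)$, with $x$ ranging over visited elements. The first is easy to express by abstraction: go to a moment at which an element is visited, bind it, and return to the origin. For the second we would have to return to the moment chosen by $\Diamond$, and there may be no way to recognise it. We obtain three answers, for systems with finitely many pebbles.

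- If the predicates are rigid, in particular if equality is the only one, then $LTL_{\lambda=}$ expresses exactly the pebble local sentences of $FOLTL$ (Theorem 1). Both logics have the operators of [10]: next, previous, and sometime and always in both directions.
- For flexible predicates we define a combinatorial parameter of a motion of pebbles, its *depth*. On a class of motions, $LTL_{\lambda=}$ expresses all pebble local first-order sentences about time and elements if and only if the depth is bounded (Theorem 2). It expresses all pebble local $FOLTL$ sentences if and only if the smaller of the depth and the number of visited elements is bounded (Theorem 3). In each case a single sentence is a complete test.
- If Until and Since are added to both logics, quantifiers are stronger than abstraction already for one pebble and equality (Theorem 4).

Abstraction is essentially the freeze quantifier of [2], as pointed out in [4], and the closest earlier results concern freeze LTL on data words. Demri and Lazić [3] matched a restricted one-register fragment with two-variable first-order logic. Figueira [5] studied satisfiability for one-register logic extended by quantifiers over data. Kara and Schwentick [9] showed that hybrid temporal logic, and hence first-order logic, expresses properties beyond freeze LTL. Their stronger logic binds *moments*, which is in general more powerful than quantifying over elements [1]. Theorem 4 obtains a separation from one quantifier over elements, and it holds whatever rigid relations the data carry. Theorems 2 and 3 are completeness theorems in the spirit of Kamp [8]. We know of no earlier classification of motions of this kind, or of an earlier form of Theorem 1.

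Sections 3 and 4 use two known ideas. One is the naming of moments in hybrid logic [7]. The other is the description of positions in a word by turtle programs [11], or rankers [12], which we apply over an infinite alphabet.

The logics are defined in Section 2. Section 3 eliminates quantifiers over rigid models, and Section 4 treats flexible predicates. Section 5 presents the locking policy and proves its inexpressibility. Section 6 closes with some questions.

## 2 Syntax and Semantics

We fix a finite non-empty set $\mathcal C$ of constants, called *pebbles*. Relation symbols include equality. Those of arity $0$ are *propositional letters*.

**Definition 1.** Formulae of $LTL_{\lambda=}$ are built from atoms $R(x_1,\dots,x_k)$, whose arguments are variables, by Boolean connectives, the operators $\bigcirc,\odot,\Diamond,\blacklozenge$, and abstraction $\langle\lambda x.\varphi\rangle(\tau)$, where $\tau$ is a variable or a constant. The logic $FOLTL$ also allows $\exists x\,\varphi$. Adding binary operators $\mathsf U$ and $\mathsf S$ gives $LTL^{US}_{\lambda=}$ and $FOLTL^{US}$. The *rank* of a formula is the nesting depth of its temporal operators.

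**Definition 2.** A *model* consists of a domain $D$, a sequence $w(0),w(1),\dots$ of maps $\mathcal C\to D$, called its *motion*, and an interpretation of the relation symbols at each moment $n\in\mathbb N$. Equality is always the identity. We write $V$ or $V(w)$ for the set of *visited* elements $w(n)(c)$. A model is *rigid* if the interpretations of the symbols of positive arity do not depend on time.

Propositional letters may vary in a rigid model, so infinite data words are rigid models with one pebble.

Assignments $\mathfrak a$ of elements to variables do not depend on time. The formula $\langle\lambda x.\varphi\rangle(\tau)$ holds at $n$ if $\varphi$ holds at $n$ after $x$ is given the value of $\tau$ at $n$. The operators $\bigcirc$ and $\odot$ refer to $n+1$ and $n-1$, with $\odot\varphi$ false at $0$. The operators $\Diamond$ and $\blacklozenge$ refer to some $m\ge n$ and some $m\le n$, and $\Box$ is $\neg\Diamond\neg$. The formula $\theta\,\mathsf U\,\eta$ holds at $n$ if $\eta$ holds at some $m>n$ and $\theta$ holds strictly between $n$ and $m$. The operator $\mathsf S$ is its mirror image. Sentences are evaluated at $0$.

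We also use the two-sorted first-order logic $FO$, with variables $t$ for moments and $x$ for elements. Its atoms are $t<t'$, $t=t'$, $t'=t+1$, $t=0$, $c(t)=x$, $x=y$ and $R(t,\bar x)$. The semantics above translates $FOLTL^{US}$ into $FO$.

**Definition 3 ([10]).** Two models are *pebble equivalent* if they have the same motion and, at every moment, their relations agree on $V$. A sentence is *pebble local* if it has the same truth value in pebble equivalent models.

Every $LTL_{\lambda=}$ sentence is pebble local [10, Proposition 1], and every model is pebble equivalent to its restriction to $V$. Hence, when translating a pebble local sentence into $LTL_{\lambda=}$, we need only consider models with $D=V$.

We use the following abbreviations:

- $c=x\ \Leftrightarrow\ \langle\lambda y.y=x\rangle(c)$.
- $Start\Leftrightarrow\neg\odot\top$, where $\top$ is a formula true at all moments.
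- $\mathsf E\varphi\Leftrightarrow\blacklozenge\Diamond\varphi$, saying that $\varphi$ holds at some moment.
- $Some\ x.\varphi\Leftrightarrow\bigvee_{c\in\mathcal C}\mathsf E\langle\lambda x.\varphi\rangle(c)$.

Call a formula *steady* if its truth value does not depend on the moment. If $\varphi$ is steady, then $Some\ x.\varphi$ is steady and says that $\varphi$ holds for some $x\in V$.

## 3 Properties expressible over rigid models

Some moments can be recognised with the help of a few elements, for example "the first visit to $x$ after the last visit to $y$". Quantification over such moments reduces to $Some$. We show that in a rigid model an $FOLTL$ sentence needs no other moments.

### 3.1 Landmarks and their names

Fix a number $r$ and a finite set $\Pi$ of propositional letters. The *$d$-view* of a moment $n$ is a sequence indexed by $i=-d,\dots,d$. Its $i$th entry is blank if $n+i<0$. Otherwise it consists of $w(n+i)$ and the truth values of $\Pi$ at $n+i$. Views record the actual elements, not just the equalities between them. By a *view* we mean an $r$-view.

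**Definition 4.** Put $L_0=\{-1,\infty\}$. The set $L_{j+1}$ is obtained from $L_j$ by adding, for every $l\in L_j$ and every view, the first moment after $l$ and the last moment before $l$ with that view, whenever these exist. The members of $L_j$ are *landmarks*. A *$j$-gap* is a maximal non-empty interval of moments disjoint from $L_j$.

Note that $0\in L_1$, and that the neighbours of a moment in $L_j$ belong to $L_{j+1}$.

**Lemma 1.** *Let $\psi$ be an $FO$ sentence in which each quantifier over time has been restricted to the moments of some $L_j$. One can compute an $LTL_{\lambda=}$ sentence equivalent to $\psi$ in all models with $D=V$.*

*Proof.* A view is described by a conjunction $View(\bar y)$ with one conjunct for each entry. For a blank entry the conjunct is $\neg\odot^{|i|}\top$. Otherwise it is $\bigcirc^i$ or $\odot^{|i|}$ applied to the conjunction of the formulae $c=y_{c,i}$ and the appropriate literals over $\Pi$. As the elements are supplied by $\bar y$, finitely many formulae $View$ suffice.

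Put $First(\chi)=\chi\wedge\neg\odot\blacklozenge\chi$ and $Last(\chi)=\chi\wedge\neg\bigcirc\Diamond\chi$. Define finite sets of *names* as follows. The set $N_0$ is empty. The set $N_{j+1}$ consists of $N_j$ and all formulae
$$First(View(\bar y)),\qquad Last(View(\bar y)),$$
$$First(View(\bar y)\wedge\odot\blacklozenge\nu),\qquad Last(View(\bar y)\wedge\bigcirc\Diamond\nu),$$
where $\nu\in N_j$ and $\bar y$ is fresh. Under any assignment a name holds at no more than one moment. By induction on $j$, the moments so named by members of $N_j$ are exactly the moments of $L_j$.

We translate each subformula of $\psi$ relative to a choice of a name $\nu_t$ for each of its free time variables $t$. Different names use disjoint fresh variables. Equalities of elements and Boolean connectives are unchanged, and the other cases are:

| Formula | Translation |
|---|---|
| $t<t'$ | $\mathsf E(\nu_t\wedge\bigcirc\Diamond\nu_{t'})$ |
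| $t=t'$ | $\mathsf E(\nu_t\wedge\nu_{t'})$ |
| $t'=t+1$ | $\mathsf E(\nu_t\wedge\bigcirc\nu_{t'})$ |
| $t=0$ | $\mathsf E(\nu_t\wedge Start)$ |
| $c(t)=x$ | $\mathsf E(\nu_t\wedge c=x)$ |
| $R(t,\bar x)$ | $\mathsf E(\nu_t\wedge R(\bar x))$ |
| $\exists x\,\chi$ | $Some\ x.\chi^*$ |
| $\exists t\in L_j\,\chi$ | $\bigvee_{\nu(\bar y)\in N_j}Some\ \bar y.(\mathsf E\nu\wedge\chi^*_\nu)$ |

Here $\chi^*$ is the translation of $\chi$, and $\chi^*_\nu$ is its translation with $\nu_t=\nu$. Every translation is steady, so $Some$ acts as a quantifier over $V$. By induction, a translation has the same truth value as the original formula whenever each $\nu_t$ names the value of $t$. □

**Lemma 2.** *If $m$ and $n$ lie in the same $(j+1)$-gap, then the $j$-gap containing them has moments $m'<n<m''$ with the view of $m$.*

*Proof.* Let $G$ be the $(j+1)$-gap. The $j$-gap is an open interval $(l,h)$ with $l,h\in L_j$. The first moment after $l$ with the view of $m$ lies in $(l,m]$ and in $L_{j+1}$, so it precedes $G$. If there is a last moment before $h$ with this view, it lies in $[m,h)$ and follows $G$ for the same reason. Otherwise $h=\infty$ and the view occurs arbitrarily late. □

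### 3.2 Translation

**Lemma 3.** *Let $\varphi$ be an $FOLTL$ formula of rank at most $d\le r$, with propositional letters in $\Pi$. In a rigid model, let $n$ and $n'$ lie in the same $d$-gap and have the same $d$-view. Then, under every assignment, $\varphi$ holds at $n$ iff it holds at $n'$.*

*Proof.* We use induction on $d$ and, within it, on $\varphi$. Atoms agree by rigidity or by equality of views. Boolean connectives and quantifiers are immediate. An abstraction binds the same element at both moments.

By Lemma 2, the neighbours of $n$ and $n'$ lie in the surrounding $(d-1)$-gap. Corresponding neighbours have equal $(d-1)$-views, which settles $\bigcirc$ and $\odot$.

For $\Diamond\psi$, suppose $n<n'$. The only case to consider is a witness $m$ with $n\le m<n'$. Lemma 2 gives $m''>n'$ in the same $(d-1)$-gap with the view of $m$. By induction $\psi$ holds at $m''$. The case of $\blacklozenge$ is symmetric. □

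**Theorem 1.** *From a pebble local $FOLTL$ sentence one can compute an $LTL_{\lambda=}$ sentence equivalent to it in all rigid models. Thus, over rigid models, $LTL_{\lambda=}$ expresses exactly the pebble local sentences of $FOLTL$.*

*Proof.* Given $\varphi$, take $r$ greater than its rank and let $\Pi$ be its set of propositional letters. Consider a rigid model with $D=V$, a moment $n\in L_j$ with $j\ge r$, and any assignment.

We claim that if a subformula $\bigcirc\psi$, $\odot\psi$, $\Diamond\psi$ or $\blacklozenge\psi$ holds at $n$, then it has a witness in $L_{j+1}$. This is clear for the first two operators. For the other two, let $m\notin L_j$ be a witness. The first moment of its $j$-gap with the view of $m$ belongs to $L_{j+1}$, and satisfies $\psi$ by Lemma 3. It is on the same side of $n$ as $m$, because $n$ is outside the gap.

Write the standard translation of $\varphi$ into $FO$ in the form $\exists t\,(t=0\wedge\dots)$. Restrict $t$ to $L_r$, and restrict the quantifier for each temporal operator at nesting level $i\ge1$ to $L_{r+i}$. By the claim and induction on subformulae, these restrictions do not change the truth value. Now apply Lemma 1. □

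## 4 Flexible predicates and the depth of pebble systems

A flexible predicate can distinguish moments with the same view, so Lemma 3 no longer applies. Let $\mathcal K$ be any class of motions. A sentence is *expressible on $\mathcal K$* if some $LTL_{\lambda=}$ sentence is equivalent to it in all models whose motion belongs to $\mathcal K$. Two pebble local sentences will serve as tests:

- $Twice\Leftrightarrow\Diamond(q\wedge(\neg p\ \mathsf U\ q))$. The letter $q$ holds twice with no $p$ in between.
- $Full\Leftrightarrow\Diamond\forall x\,\big((\bigvee_c\mathsf E(c=x))\to P(x))$. At some moment $P$ holds of all visited elements.

### 4.1 Nests

Throughout this section $\Pi=\emptyset$, so views depend only on the motion.

**Definition 5.** An *$r$-nest* is a chain $I_0\subset I_1\subset\dots\subset I_r$ of non-empty finite intervals of moments such that, for each $j<r$, every $r$-view of a moment of $I_j$ occurs in $I_{j+1}$ both before and after $I_j$. The *depth* of a motion is the supremum of the $r$ for which it has an $r$-nest.

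Truncating an $r$-nest gives an $r'$-nest for every $r'\le r$. Here are some examples.

- If some pebble never repeats an element (the property $AlwaysNew$ of [10]), the depth is $0$.
- A single pebble making rounds $1;\ 1,2;\ 1,2,3;\dots$ visits each element infinitely often, yet has depth at most $1$. In a $2$-nest, $I_1$ would contain no first visit to an element. It would therefore lie within one round, where nothing repeats.
- If all pebbles stand still together for arbitrarily long periods, the depth is infinite.
- If every finite factor of the motion occurs infinitely often, as in $1,2,1,3,1,2,1,4,\dots$, the depth is infinite. To extend a chain, take three disjoint occurrences of its largest interval with margins of length $r$, and move the chain to the middle one.

**Lemma 4.** *If a motion has no $r$-nest, then every moment belongs to $L_r$, where landmarks are defined using $r$-views.*

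*Proof.* Suppose $n\notin L_r$, and put $I_0=\{n\}$. Let $j<r$ and let $I_j$ be a finite interval inside the $(r-j)$-gap of $n$. By Lemma 2, every view occurring in $I_j$ occurs on both sides of $I_j$ inside the $(r-j-1)$-gap of $n$. Choose such occurrences and let $I_{j+1}$ be the least interval containing them. This constructs an $r$-nest. □

### 4.2 Hiding a moment in a nest

We now show that a change of the predicates at the centre of a large nest can be hidden by placing similar moments around it.

Fix a finite set $X$ of variables. The *$e$-scene* of a moment $t$ under $\mathfrak a$ consists of its $e$-view and the sequence of interpretations at the existing moments among $t-e,\dots,t+e$. These interpretations are restricted to the elements which occur in that view or in $\mathfrak a(X)$.

**Lemma 5.** *Let $\mathfrak M,\mathfrak M'$ have the same domain and motion, and differ only at a moment $n_0$. Let $d\ge1$, and let $J_0\supset\dots\supset J_d\supseteq[n_0-d,n_0+d]$ be finite intervals of moments. Suppose that each of the two models satisfies:*

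$(\ast)$ *for all $e<d$, $t\in J_{e+1}$ and $\mathfrak a$, the $d$-scene of $t$ under $\mathfrak a$ occurs in $J_e$ both before and after $J_{e+1}$.*

*Then the models satisfy the same $LTL_{\lambda=}$ sentences of rank at most $d$ with variables in $X$.*

*Proof.* A moment outside $J_d$ has the same $d$-scene in both models. By $(\ast)$, the moment $0$ is outside $J_d$. It therefore suffices to prove the following for $e\le d$ and $\mathfrak N,\mathfrak N'\in\{\mathfrak M,\mathfrak M'\}$:

> Suppose $m=m'$ or $m,m'\in J_e$, and the $e$-scene of $m$ in $\mathfrak N$ equals that of $m'$ in $\mathfrak N'$ under $\mathfrak a$. Then formulae of rank at most $e$ with variables in $X$ have the same value under $\mathfrak a$ at these two points.

We use induction on $e$ and then on the formula. Atoms and Boolean connectives are immediate. An abstraction binds the same element at both points. That element is already in the scene, so the scenes remain equal.

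For $\bigcirc$ and $\odot$, the corresponding neighbours of $m,m'$ coincide or both lie in $J_{e-1}$, and they have equal $(e-1)$-scenes. The exception is $\odot$ at $m=m'=0$, where both values are false.

Suppose $\Diamond\psi$ holds at $m$ in $\mathfrak N$, with witness $t\ge m$. If $t\notin J_e$, then $t\ge m'$ and $t$ has the same scene in both models. By induction $\psi$ holds at $t$ in $\mathfrak N'$. If $t\in J_e$, choose by $(\ast)$ a moment $t'\in J_{e-1}$ after $J_e$ with the same $d$-scene in $\mathfrak N$. It also has this scene in $\mathfrak N'$, so by induction $\psi$ holds at $t'$ in $\mathfrak N'$. Moreover $t'>m'$, since $m'\le\max J_e$. The converse implication and the case of $\blacklozenge$ are symmetric. □

**Lemma 6.** *For every $LTL_{\lambda=}$ sentence $\varphi$ there are numbers $K$ and $s$ such that, for every motion $w$ of depth at least $K$:*

1. *$\varphi$ and $Twice$ differ in some model with motion $w$;*
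2. *if $|V(w)|\ge s$, then $\varphi$ and $Full$ differ in some model with motion $w$.*

*Proof.* Let $X$ be the set of variables of $\varphi$, and let $d\ge1$ bound its rank. Put
$$g=2d+1,\qquad s=|X|+g|\mathcal C|+1,\qquad K=g(2sd+1).$$
A $d$-scene involves fewer than $s$ elements.

Take a $K$-nest and $n_0\in I_0$. The *level* of $t\in I_K$ is the least $i$ with $t\in I_i$. The levels of consecutive moments differ by at most one. Choose *markers*
$$m_{-sd}<\dots<m_0=n_0<\dots<m_{sd},$$
all with the $K$-view of $n_0$, such that $m_i$ has level $2g|i|$. They are at least $2g$ apart. Put $\kappa(e)=g+2gs(d-e)$ and $J_e=I_{\kappa(e)}$.

We define two models with domain $V$. Apart from equality, all relations are empty and all letters false, except as follows.

1. In $\mathfrak M$, the letter $p$ holds at the markers with even index and $q$ at those with odd index. In $\mathfrak M'$, $q$ replaces $p$ at $n_0$. Then $Twice$ holds in $\mathfrak M'$ and fails in $\mathfrak M$.
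2. Choose distinct $a_0,\dots,a_{s-1}\in V$. In $\mathfrak M$, the predicate $P$ is $V\setminus\{a_{i\bmod s}\}$ at $m_i$. In $\mathfrak M'$, it is changed to $V$ at $n_0$. Then $Full$ holds in $\mathfrak M'$ and fails in $\mathfrak M$.

By Lemma 5 it remains to verify $(\ast)$. Fix one of the models, an assignment, $t\in J_{e+1}$ and a side of $J_{e+1}$.

Suppose no marker is within distance $d$ of $t$. Choose on the given side a moment of level $\kappa(e)$ with the $K$-view of $t$. Its level is an odd multiple of $g$, so it too is further than $d$ from every marker. The two scenes are equal.

Otherwise $t=m_i+\delta$ with $|\delta|\le d$. The markers on the given side with levels from $\kappa(e+1)+g$ to $\kappa(e)-g$ have $s$ consecutive indices $i'$. For each of them, $t'=m_{i'}+\delta$ lies in $J_e\setminus J_{e+1}$ on that side and has the $d$-view of $t$. No other markers are within distance $d$ of $t$ or $t'$.

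If the model is $\mathfrak M$ or $i\neq0$, choose $i'\equiv i$ modulo $2$ in case 1 and modulo $s$ in case 2. If the model is $\mathfrak M'$ and $i=0$, choose $i'$ odd in case 1. In case 2 choose it so that $a_{i'\bmod s}$ is not involved in the scene of $t$. In every case $t$ and $t'$ have the same $d$-scene. □

**Theorem 2.** *For every class $\mathcal K$ of motions the following are equivalent:*

1. *every pebble local $FO$ sentence is expressible on $\mathcal K$;*
2. *$Twice$ is expressible on $\mathcal K$;*
3. *the depths of the motions in $\mathcal K$ have a finite bound.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Lemma 6. If $r$ exceeds all the depths, then by Lemma 4 restricting the time quantifiers to $L_r$ changes nothing. So 3 implies 1 by Lemma 1. □

**Theorem 3.** *For every class $\mathcal K$ of motions the following are equivalent:*

1. *every pebble local $FOLTL$ sentence is expressible on $\mathcal K$;*
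2. *$Full$ is expressible on $\mathcal K$;*
3. *there is $b\ge1$ such that every $w\in\mathcal K$ has depth at most $b$ or satisfies $|V(w)|\le b$.*

*Proof.* Again 1 implies 2, and 2 implies 3 by Lemma 6. Assume 3 and let $\varphi$ be a pebble local $FOLTL$ sentence. Theorem 2 gives a sentence $\varphi'$ expressing it on all motions of depth at most $b$.

Take fresh variables $\bar x=x_1,\dots,x_b$. The formula $Cover\Leftrightarrow\neg Some\ y.\bigwedge_i y\ne x_i$ says that their values exhaust $V$. Obtain $\varphi''$ from $\varphi$ by recursively replacing each $\exists y\,\psi$ by $\bigvee_i\langle\lambda y.\psi\rangle(x_i)$. Then $\varphi$ is expressed on $\mathcal K$ by
$$\big(Some\ \bar x.(Cover\wedge\mathsf E(Start\wedge\varphi''))\big)\ \vee\ \big(\varphi'\wedge\neg Some\ \bar x.Cover\big).\qquad\square$$

## 5 Until and agents using locks

### 5.1 An example of a locking policy

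Consider an agent which acquires and releases locks, and which must hold at least one lock whenever it performs a critical action. We represent it by a single pebble $c$. A visit to $x$ lasting one moment acquires $x$, and a visit lasting two moments releases it. A return to the initial element is a critical action. A lock is held if the next operation on it is a release:

- $Held(x)\Leftrightarrow(c\ne x)\ \mathsf U\ (c=x\wedge\bigcirc(c=x))$.
- $Protected\Leftrightarrow\langle\lambda y.\bigcirc\Box(c=y\to\exists x\,Held(x))\rangle(c)$.

The sentence $Protected$ is pebble local, since only visited elements satisfy $Held$. It uses future operators, equality and one quantifier.

We will show that it is not expressible in $LTL^{US}_{\lambda=}$. We surround an unprotected part of a run with copies of itself, protected by locks acquired further and further away. A formula cannot distinguish the original from all the copies (Lemma 7). This allows us to hide a change in the original from one more level of temporal operators (Lemma 8).

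### 5.2 Hiding an unprotected action

Fix an infinite domain $D$ and any time-independent interpretation of all relation symbols. A model is now just an infinite word over $D$. Below, $\alpha$ denotes a finite word and $\beta$ an infinite word.

All formulae in this subsection belong to $LTL^{US}_{\lambda=}$, with the other temporal operators written in terms of $\mathsf U$ and $\mathsf S$. For a given $\theta\,\mathsf U\,\eta$ and assignment, call a position a *stop* if it satisfies $\neg\theta\vee\eta$. The formula holds at $n$ iff the first stop after $n$ exists and satisfies $\eta$.

Take elements $\#,e_0,e_1,\dots$ of $D$. For a non-empty finite word $z$ define
$$Z_0(z)=z,\qquad B_h(z)=e_h\,\#\;Z_h(z)\;e_he_h\,\#,\qquad Z_{h+1}(z)=B_h(z)\,Z_h(z)\,B_h(z).$$
Thus
$$Z_H(z)=B_{H-1}(z)\cdots B_0(z)\ z\ B_0(z)\cdots B_{H-1}(z).$$
The occurrences of $z$ produced by this recursion are *slots*, and the displayed one is the *central slot*.

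Number the positions of $\alpha Z_H(z)\beta$ by integers so that the central slot begins at $0$. With this numbering, the words $Z_H(z)$ extend one another and their union is a word $\zeta:\mathbb Z\to D$. Let $\sigma_h^-<0<\sigma_h^+$ be the shifts carrying the central $Z_h(z)$ onto its copies in the adjacent left and right blocks $B_h(z)$. Then $\sigma_h^\pm\to\pm\infty$, and for each integer $m$,
$$\zeta(m+\sigma_h^-)=\zeta(m)=\zeta(m+\sigma_h^+)\quad\text{for all sufficiently large }h.\tag{1}$$

**Lemma 7.** *Fix $z$, a finite set $\Phi$ of formulae and an infinite set $A\subseteq\mathbb N$. Every sufficiently large $H$ has the following property. For all $\alpha,\beta,\mathfrak a$ there is $h\in A$, $h<H$, such that in $\alpha Z_H(z)\beta$ each formula of $\Phi$ has the same value under $\mathfrak a$ at $m$, $m+\sigma^-_h$ and $m+\sigma_h^+$, for every $m$ in the central slot.*

*Proof.* The property passes from $H$ to all larger numbers, since the additional blocks can be absorbed in $\alpha$ and $\beta$. Suppose, then, that it fails for every $H$, with counterexamples $W_H=\alpha_HZ_H(z)\beta_H$ and $\mathfrak a_H$.

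Fix a non-principal ultrafilter on $\mathbb N$, and say "almost all $H$" for a set belonging to it. For an integer $m$ and a sequence of assignments $\mathfrak b=(\mathfrak b_H)$, write $m\Vdash_{\mathfrak b}\psi$ if $\psi$ holds at $m$ in $W_H$ under $\mathfrak b_H$ for almost all $H$. This makes sense because $m$ is a position of $W_H$ for all large $H$. We prove by induction on $\psi$:

> For every $\mathfrak b$ and $m$, and all sufficiently large $h$, we have $m\Vdash_{\mathfrak b}\psi$ iff $m+\sigma_h^\pm\Vdash_{\mathfrak b}\psi$.

Atoms do not depend on the position, and $\Vdash$ commutes with Boolean connectives. Abstraction applied to a variable changes $\mathfrak b$ in the same way at all positions. Abstraction applied to $c$ binds $\zeta(m)$ at $m$. By (1) it binds the same element at $m+\sigma_h^\pm$ for large $h$. In both cases we apply the induction hypothesis to the modified sequence.

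Let $\psi=\theta\,\mathsf U\,\eta$. Call $i$ a *limit stop* if $i\Vdash_{\mathfrak b}\neg\theta\vee\eta$.

Suppose there is no limit stop. On any fixed finite interval, $\theta\wedge\neg\eta$ then holds throughout for almost all $H$. For these $H$, the value of $\psi$ is the same at the two ends of the interval. Hence $m\Vdash_{\mathfrak b}\psi$ does not depend on $m$.

Suppose there is a limit stop. By induction its shifts by $\sigma_h^+$ are limit stops for large $h$, so there is a least limit stop $i>m$. Since $(m,i]$ is finite, $m\Vdash_{\mathfrak b}\psi$ iff $i\Vdash_{\mathfrak b}\eta$. By induction, for large $h$ the shifts $\sigma_h^\pm$ preserve the $\Vdash_{\mathfrak b}$-values of $\theta$ and $\eta$ on all of $(m,i]$. So $i+\sigma_h^\pm$ is the least limit stop after $m+\sigma_h^\pm$, and it gives $\psi$ the same value.

The case of $\mathsf S$ is symmetric, which completes the induction.

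Now take $\mathfrak b=(\mathfrak a_H)$. Choose $h\in A$ large enough for the finitely many formulae of $\Phi$ and positions of the central slot. For almost all $H>h$, this $h$ has the required property in $W_H$ under $\mathfrak a_H$, a contradiction. □

Let $\Phi$ now be a finite set of formulae closed under subformulae.

**Definition 6.** Non-empty words $u,v$ of equal length are *$d$-interchangeable* if, for all $\alpha,\beta,\mathfrak a$, each formula of $\Phi$ of rank at most $d$ has the same value in $\alpha u\beta$ and $\alpha v\beta$ at every position outside the displayed factor.

Given $u,v$, put $z_h=u$ for even $h$ and $z_h=v$ for odd $h$, and define
$$F_H(z)=B_{H-1}(z_{H-1})\cdots B_0(z_0)\ z\ B_0(z_0)\cdots B_{H-1}(z_{H-1}).$$

**Lemma 8.** *If $u,v$ are $d$-interchangeable, then $F_H(u),F_H(v)$ are $(d+1)$-interchangeable for all sufficiently large $H$.*

*Proof.* Take $H$ satisfying Lemma 7 both for $u$ with the even numbers and for $v$ with the odd numbers. Fix $\alpha,\beta$, and consider all words obtained from $\alpha Z_H(u)\beta$ by filling each slot with either $u$ or $v$. Changing the slots one at a time shows:

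(†) Under a fixed assignment, the value at a given position of a formula of $\Phi$ of rank at most $d$ depends only on the filling of the slot containing that position, if there is one.

Put $W_z=\alpha F_H(z)\beta$ for $z\in\{u,v\}$. We show by induction on $\psi\in\Phi$ of rank at most $d+1$ that, under every assignment, $\psi$ has the same value in $W_u$ and $W_v$ at every position $n$ outside the factor $F_H(z)$. Atoms, Boolean connectives and abstraction are immediate.

Let $\psi=\theta\,\mathsf U\,\eta$ and fix an assignment. By (†), outside the central slot the two words have the same stops and the same values of $\eta$. So it suffices to show that in neither word does the first stop after $n$ lie in the central slot. This is clear if $n$ follows the factor.

Suppose $n$ precedes the factor and $m$ is a stop in the central slot of $W_z$. By (†), $m$ is a stop in $\alpha Z_H(z)\beta$. By Lemma 7, so is $m+\sigma_h^-$ for some $h<H$ with $z_h=z$. This position lies in a slot of the left block $B_h$, and that slot is filled with $z$ in $W_z$ too. By (†) it is a stop in $W_z$. As $n<m+\sigma_h^-<m$, the stop $m$ is not the first after $n$.

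The case of $\mathsf S$ is symmetric, using $\sigma_h^+$. □

**Theorem 4.** *Fix any infinite domain and any time-independent relations on it. No sentence of $LTL^{US}_{\lambda=}$ is equivalent to $Protected$ in all models with the single pebble $c$ over this structure.*

*Proof.* Let $\varphi$ be a sentence of rank $d$, and let $\Phi$ be its set of subformulae. Choose distinct elements $o,\iota,\#$, and put $u_0=\iota\,\#$ and $v_0=o\,\#$. These words are $0$-interchangeable.

Given $j$-interchangeable words $u_j,v_j$, choose distinct locks $e_0,e_1,\dots$ different from $o,\iota,\#$ and from all letters of $u_j,v_j$. Lemma 8 gives $(j+1)$-interchangeable words $u_{j+1}=F_H(u_j)$ and $v_{j+1}=F_H(v_j)$. Consequently $\varphi$ has the same value in the two models
$$o\,\#\ u_d\,(\iota\,\#)^\omega\qquad\text{and}\qquad o\,\#\ v_d\,(\iota\,\#)^\omega.$$

Each $u_j$ and $v_j$ is a concatenation of idle steps $\iota\#$, critical actions $o\#$, acquisitions $e\#$ and releases $ee\#$. For every lock, acquisitions and releases alternate, beginning with an acquisition and ending with a release. The same is true within each block $B_h$. The pebble stands still only in releases. Hence $\exists x\,Held(x)$ holds at an occurrence of $o$ exactly when that occurrence is *covered*, that is, lies between an acquisition and the matching release.

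Everything in a slot of a block $B_h$ is covered by $e_h$. No acquisition outside the central slot of $F_H(z)$ covers anything inside it. By induction on $j$, every $o$ in $u_j$ is covered, while the central $o$ in $v_j$ is not. So $Protected$ holds in the first model and fails in the second. □

## 6 Conclusion

Over rigid models, pebble locality accounts for the entire difference between sentences of $LTL_{\lambda=}$ and of first-order temporal logic with the same operators. With flexible predicates there is a further obstruction, measured exactly by the depth of the motions and the number of elements they visit. With Until, quantifiers add expressive power even for one pebble and equality, and no rigid relations on an infinite domain compensate for their absence.

We have not classified the classes of motions on which $LTL^{US}_{\lambda=}$ expresses all pebble local $FOLTL^{US}$ sentences. We also do not know whether $Protected$ remains inexpressible with equality alone when all regular temporal connectives are allowed.
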